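# Nonconvex Nonsmooth Regularization for Low Rank Recovery from Gaussian Measurements: Exact Thresholds at Moderate Parameters and Failure at Larger Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a given $n\times n$ matrix of rank $r$ from Gaussian measurements by global minimization of $\sum_i\alpha\sigma_i/(1+\alpha\sigma_i)$, as $n\to\infty$. For $r=o(n)$, the exact threshold for the number of measurements is shown to be $2n\sum_{i\le r}[1+2(1+\alpha\sigma_i)^{-4}]$ in three cases: equal nonzero singular values with $\alpha\sigma_1\le3$, arbitrary singular values with $\alpha\sigma_1\le1/2$, and $r=1$. This is also the threshold at which the target becomes a local minimizer. The local and global thresholds coincide for $r\le\rho n$, $\rho<1$, as well, if $\alpha\sigma_1$ is below a small constant depending on $\rho$. Finally, recovery is shown not to be monotone in $\alpha$. Take equal nonzero singular values, $1000\le r=o(n)$, and $1.01$ measurements per degree of freedom. Then recovery succeeds for $2.8\le\alpha\sigma_1\le3$ and fails for $10^3\le\alpha\sigma_1\le10^5$.

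*Keywords:* Low rank recovery, nonconvex regularization, phase transition, null space property.

## 1. Introduction

Low rank recovery asks for a matrix $X_0\in\mathbb R^{n\times n}$ of rank $r$, given $\mathbf b=\mathcal AX_0\in\mathbb R^m$. Throughout, $\mathcal A$ has independent standard Gaussian entries and $X_0$ does not depend on $\mathcal A$. The two classical models are

$$\min\{\operatorname{rank}(X):\mathcal AX=\mathbf b\},\qquad \min\{\|X\|_*:\mathcal AX=\mathbf b\}.$$

Let $d_r=r(2n-r)$ be the number of degrees of freedom. The first model succeeds with $d_r+1$ measurements [7]. The second has a phase transition, located at $3d_r$ when $r=o(n)$ [1, 3, 16]. Cui and Fan [5] proposed the intermediate model

$$\min\{\hat\Phi(X):\mathcal AX=\mathbf b\},\qquad \hat\Phi(X)=\sum_i\frac{\alpha\sigma_i(X)}{1+\alpha\sigma_i(X)}.\tag{1.1}$$

They give a null space property (NSP) and the restricted isometry (RIP) condition $\delta_{2r}\le0.1273$ for exact recovery. By [2], this condition holds for $m\ge Cnr$, a bound that shows no effect of $\alpha$. They also suggest that a local minimum may suffice, and they attribute their numerical gains to a closer approximation of the rank.

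Related work on this penalty gives RIP conditions for vectors [13, 21], equivalence with $\ell_0$ minimization beyond an instance-dependent value of $\alpha$ [12], and thresholding algorithms for matrices [4]. Sharp RIP constants are known for the rank-restricted matrix LASSO [20]. None of these results locates the number of measurements needed. For nonconvex penalties on vectors, Stojnic [17] obtained one-sided bounds on this number, and Morita et al. [14] studied it by state evolution and the replica method. We know of no published exact threshold for (1.1) at a fixed value of $\alpha$.

Our contributions are the following.

(1) For $r=o(n)$, in the three cases listed in the abstract, we prove that the threshold of (1.1) is

$$\frac m{d_r}=1+\frac2r\sum_{i\le r}\frac1{(1+\alpha\sigma_i(X_0))^4}.$$

For equal singular values, it falls from $3$ to $129/128$ as $\alpha\sigma_1$ goes from $0$ to $3$. No recovery guarantee can improve on this count.

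(2) For proportional rank and sufficiently small $\alpha\sigma_1$, we prove that the global threshold again equals the local one.

(3) We give an example in which increasing $\alpha$ destroys recovery, although $X_0$ remains a strict local minimizer.

Sect. 2 treats local minimizers and the null space of $\mathcal A$. Sect. 3 contains the recovery guarantees, Sect. 4 the example, and Sect. 5 the conclusions. The longer proofs are in the Appendix.

**Notation and Preliminaries.** The rank and the singular values may depend on $n$, and "w.h.p." means with probability tending to one as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $g[Y]=\sum_i g(\sigma_i(Y))$. Put

$$s_i=\alpha\sigma_i(X_0),\qquad w_i=\frac1{1+s_i},\qquad N=n-r,\qquad M=\frac mn,\qquad \varphi(t)=\frac t{1+t}.$$

By scaling and rotation invariance, the proofs assume $\alpha=1$ and $X_0=\operatorname{diag}(s_1,\dots,s_r,0,\dots,0)$. Blocks refer to the splitting $n=r+N$, and $P=0_r\oplus I_N$. Unless stated otherwise, $G$ is a standard Gaussian matrix. Besides Gaussian concentration, the quarter-circle law and the usual bounds on extreme singular values, we use two results.

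**(G1)** (Gordon [10].) Let $K$ be a compact set of matrices of Frobenius norm $R$. Let $z\in\mathbb R$, $\mathbf g\in\mathbb R^m$, $G$ and $\mathcal A$ be independent and standard Gaussian. Then $\min_K\|\mathcal AX\|+Rz$ stochastically dominates $R\|\mathbf g\|-\max_K\langle G,X\rangle$. In particular, for $R=1$, $\mathrm{NULL}(\mathcal A)$ misses $K$ w.h.p. if $\sqrt m-\mathbb E\max_K\langle G,X\rangle\to\infty$.

**(G2)** (Amelunxen et al. [1].) Let $\mathcal C$ be a closed convex cone with metric projection $\Pi_{\mathcal C}$ and statistical dimension $\Delta=\mathbb E\|\Pi_{\mathcal C}G\|_F^2\to\infty$. Fix $\varepsilon>0$. W.h.p., $\mathcal C\cap\mathrm{NULL}(\mathcal A)$ is trivial if $m\ge(1+\varepsilon)\Delta$ and nontrivial if $m\le(1-\varepsilon)\Delta$.

**Definition 1.1.** (*exact threshold*). Problem (1.1) has exact threshold $m_*$ if, for every fixed $\varepsilon>0$, the following hold w.h.p.:

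- for $m\ge(1+\varepsilon)m_*$, the matrix $X_0$ is the unique global minimizer;
- for $m\le(1-\varepsilon)m_*$, it is not even a local minimizer.

## 2. Null Space Analysis

### 2.1. Local Minimizers

As in [5], write $\hat\Phi=\|\cdot\|_*+\hat\Psi$. By [11], $\hat\Psi$ is differentiable and $\hat\Psi+\|\cdot\|_F^2$ is convex. The subdifferential of the nuclear norm [19] then gives

$$\hat\Phi(X_0+H)-\hat\Phi(X_0)=\sum_{i\le r}w_i^2H_{ii}+\|H_{22}\|_*+o(\|H\|_F).\tag{2.1}$$

From now on, $\Delta$ is the statistical dimension of

$$\mathcal C=\Big\{H:\sum_{i\le r}w_i^2H_{ii}+\|H_{22}\|_*\le0\Big\}.$$

The polar cone consists of the matrices $\tau(\operatorname{diag}(w_i^2)\oplus C)$ with $\tau\ge0$ and $\|C\|\le1$. In particular, $\Delta\ge2rN$. The next statement is a routine application of [1].

**Proposition 2.1.** *Let $r\le\rho n$ with $\rho<1$ fixed, and fix $\varepsilon>0$. W.h.p., $X_0$ is a strict local minimizer of (1.1) if $m\ge(1+\varepsilon)\Delta$, and is not a local minimizer if $m\le(1-\varepsilon)\Delta$. If $r=o(n)$, then $\Delta=(1+o(1))\,n\sum_{i\le r}(2+4w_i^4)$.*

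PROOF. The first claim follows from (G2), (2.1) and compactness.

For the second, let $T=\{H:H_{22}=0\}$, which has dimension $d_r$. If $m<d_r$, then $T\cap\mathrm{NULL}(\mathcal A)$ is a uniformly distributed nonzero subspace of $T$. It almost surely contains a direction of strict descent.

If $m\ge d_r$, this intersection is almost surely trivial. Define $\mathcal C'$ like $\mathcal C$, with weights $(1-\eta)w_i^2$. Multiplying $H_{22}$ by $1-\eta$ maps $\mathcal C$ into $\mathcal C'$ without increasing norms, and changes $\langle G,H\rangle$ by at most $\eta\sqrt r\|G_{22}\|\|H\|_F$. So $\mathcal C'$ has statistical dimension at least $(1-O(\eta))\Delta$. For small $\eta$, (G2) gives a null matrix in $\mathcal C'\setminus T$, which is a direction of strict descent.

Now let $r=o(n)$. Taking $\tau=\|G_{22}\|$ in the polar cone gives $\Delta\le d_r+(4+o(1))n\sum_{i\le r}w_i^4$. For the reverse bound, use $\|\Pi_{\mathcal C}G\|_F^2\ge2\langle G,H\rangle-\|H\|_F^2$. Here $H\in\mathcal C$ has the off-diagonal blocks of $G$ and

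$$H_{11}=-2\sqrt n\operatorname{diag}(w_i^2),\qquad H_{22}=\frac{2\sqrt n\sum_{i\le r}w_i^4}{j}\sum_{i\le j}p_iq_i^T,$$

where $j=\lceil\sqrt{nr}\rceil$ and $p_i,q_i$ are the leading singular vectors of $G_{22}$. The corresponding singular values are $(2+o(1))\sqrt n$, so taking expectations proves the formula. ∎

### 2.2. Null Space Inequalities

For $t\ge0$ define

$$h(t)=\min_{x>0}\Big\{tx+\frac{x^2-1}2-\log x\Big\}=\frac12\inf_{z>0}\Big\{zt^2+\log\Big(1+\frac1z\Big)\Big\}.\tag{2.2}$$

For $t=2\sinh u$, both expressions equal $u+(1-e^{-2u})/2$. The optimal $z$ solves $z+z^2=t^{-2}$. Moreover $h'(t)=(\sqrt{t^2+4}-t)/2$, so $h$ is increasing and concave, with $t-t^2/4\le h(t)\le t$. Put

$$\mathcal E(H)=h[PH]+h[HP].$$

**Theorem 2.1.** *Let $r=o(n)$ and $r\le M\le13r$, and fix $t_0,\delta>0$. W.h.p., every $H\in\mathrm{NULL}(\mathcal A)$ with $\|H\|_F^2=M$ satisfies*

$$\mathcal E(tH)\ge(1-\delta)Mh(t)\qquad(0<t\le t_0).$$

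The proof is given in Appendices (A) and (B). To adapt the inequality to our penalty, put

$$f_\ell(\tau)=\frac{(1+\ell)^2\tau}{1+\ell\tau}=\tau+\ell-\frac{\ell(1-\tau)^2}{1+\ell\tau},\qquad g_\ell(\tau)=\tau+f_\ell(\tau).$$

**Corollary 2.1.** (NSP for the fraction function). *Under the same assumptions, w.h.p. every such $H$ satisfies*

$$g_\ell[PH]+g_\ell[HP]\ge(1-\delta)(2+\ell)M\qquad(0\le\ell\le5/2).\tag{2.3}$$

PROOF. By continuity, assume $\ell>0$. Choose $u>0$ with $\ell=u+u\coth u-1$, and set

$$t=2\sinh u,\qquad \psi(\tau)=\frac{2h(t\tau)}{1-e^{-2u}}.$$

Then $\psi(0)=0$, $\psi(1)=2+\ell$ and $\psi'(1)=2$, exactly as for $g_\ell$. Since $\ell\ge\max\{u,2u-1\}$, we have $u\le7/4$. So $t$ is bounded, and by Theorem 2.1 it suffices to prove $\psi\le g_\ell$.

Convexity of $\sinh$, with $\sinh(5/4)<5/3$ and $\sinh(7/4)<10/3$, shows that $k:=t/\ell\le8/3$. Let $F(\tau)=(1+\ell\tau)^2(\psi'(\tau)-1)$ and $z=t\tau$. Using $h''(z)=-h'(z)/\sqrt{z^2+4}$, we find, for a constant $c>0$,

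$$\frac{F'(\tau)}{1+\ell\tau}=c\,h'(z)B(z)-2\ell,\qquad B(z)=2-\frac{k+z}{\sqrt{z^2+4}}.$$

The derivative of $h'B$ has the sign of $(kz-4)/(z^2+4)-B(z)$. For $k\le8/3$ we have

$$\frac{kz-4}{z^2+4}\le\frac13\le B(z),$$

and the two equalities never hold together. Hence $F'$ changes sign at most once, from positive to negative.

The function $D=g_\ell-\psi$ satisfies $(1+\ell\tau)^2D'=(1+\ell)^2-F$ and $D(0)=D(1)=D'(1)=0$. By Rolle's theorem, $D'$ also vanishes at some $\tau_0\in(0,1)$. It is therefore positive before $\tau_0$, negative on $(\tau_0,1)$ and positive after $1$. Thus $D\ge0$. ∎

## 3. Recovery Guarantees

### 3.1. Sublinear Rank Case

**Theorem 3.1.** (Exact threshold). *Let $r=o(n)$, and assume one of the following:*

*(a) $s_1=\dots=s_r\le3$;*

*(b) $s_1\le1/2$;*

*(c) $r=1$.*

*Then (1.1) has exact threshold $m_*=n\sum_{i\le r}(2+4w_i^4)$.*

We need two scalar inequalities, proved in Appendices (C) and (D).

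**Lemma 3.1.** *Let $1/2<s\le3$, $0<a<\sqrt{2s}$ and $\ell=s-\frac12\max\{a^2,1\}$. For $x>0$ and $0\le\tau\le x$,*

$$g_\ell(\tau)+ax-\frac{a\tau^2}x-\frac{x^2}2\le\Big(1+\ell+\frac{a^2}2\Big)\frac{\varphi(sx/a)}{\varphi(s)}.\tag{3.1}$$

**Lemma 3.2.** *Let $s,\lambda>0$, $a=s/\lambda$, $\bar a=\max\{a,1\}$, $w=1/(1+s)$ and $\mu_0=\max\{4,1+2/\lambda\}$. For all $x\ge0$ we have $4x-x^2\le2\mu_0\varphi(\lambda x)$. Moreover,*

$$2(\bar a+1/\bar a)x-x^2-a^2+2\mu(\varphi(s)-\varphi(\lambda x))\le2+4w^4\tag{3.2}$$

*in each of the following cases:*

*(i) $a\le1$, $s\le1/2$ and $\mu=\mu_0$;*

*(ii) $a^2\ge2s$ and $\mu=\max\{(1+s)^2/s,\ 1+2/\lambda\}$.*

PROOF OF THEOREM 3.1. Failure below $m_*$ is Proposition 2.1. Additional measurements preserve recovery, so we may take $m=\lceil(1+\varepsilon)m_*\rceil$ with $\varepsilon\le1$. Work on the event of Corollary 2.1.

Suppose that $X\ne X_0$ is feasible and $\hat\Phi(X)\le\hat\Phi(X_0)$. We show that

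$$(1-2\delta)M\le\sum_{i\le r}(2+4w_i^4),\tag{3.3}$$

which is false for small $\delta$.

Write $X=X_0+\lambda H$ with $\lambda>0$ and $\|H\|_F^2=M$. Let $L=X/\lambda$ and $L_0=X_0/\lambda$ have singular values $x_i$ and $a_i$. Then $PL=PH$, $LP=HP$, and

$$2\langle L,L_0\rangle=\sum_i x_i^2+\sum_i a_i^2-M.\tag{3.4}$$

*Step 1: a consequence of (2.3) with $\ell=0$.* There are orthogonal $O_1,O_2$ such that $Y=L_0+PO_1+O_2P$ satisfies

$$\langle Y,L\rangle=\langle L_0,L\rangle+\|PL\|_*+\|LP\|_*.$$

Delete the first $i-1$ diagonal entries of $L_0$. This changes $Y$ by a matrix of rank at most $i-1$. The resulting $Y'$ satisfies, for unit vectors $p,q$,

$$p^TY'q\le\bar a_i\Big(1-\frac{\|Pp\|^2+\|Pq\|^2}2\Big)+\|Pp\|+\|Pq\|\le\bar a_i+\frac1{\bar a_i}.$$

So $\sigma_i(Y)\le\bar a_i+1/\bar a_i$, which equals $2$ for $i>r$. Von Neumann's trace inequality, (2.3) and (3.4) give

$$(1-2\delta)M\le\sum_{i\le r}\big[2(\bar a_i+1/\bar a_i)x_i-x_i^2-a_i^2\big]+\sum_{i>r}(4x_i-x_i^2).\tag{3.5}$$

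For $\mu\ge\mu_0$, the last sum is at most $2\mu\sum_{i\le r}(\varphi(s_i)-\varphi(\lambda x_i))$. Thus (3.3) follows whenever (3.2) holds for all $i\le r$ with a common $\mu\ge\mu_0$.

*Step 2: case (b).* Take $\mu=\mu_0$. If $a_i\le1$, use Lemma 3.2(i). If $a_i>1$, then $a_i^2>2s_i$ and $1+2/\lambda>1+2/s_i\ge(1+s_i)^2/s_i\ge4$. So Lemma 3.2(ii) applies with the same $\mu$.

*Step 3: case (a).* Write $s=s_1$ and $a=a_1$. Step 2 covers $s\le1/2$, and Lemma 3.2(ii) covers $a^2\ge2s$. Otherwise take $\ell\in(0,5/2]$ as in Lemma 3.1.

Let $p_i,q_i$ be the singular vectors of $L$, and put $\tau_i=x_i\|Pp_i\|$ and $\tau_i'=x_i\|Pq_i\|$. Sums now run over $x_i>0$. The numbers $\tau_i^2$ are the diagonal entries of $L^TPL$ in the basis $(q_i)$, and $g_\ell(\sqrt{\cdot}\,)$ is concave. Therefore

$$g_\ell[PL]\le\sum_i g_\ell(\tau_i),\qquad g_\ell[LP]\le\sum_i g_\ell(\tau_i').$$

Since $L_0=a(I-P)$, we also have

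$$2\langle L,L_0\rangle\le a\sum_i\Big(2x_i-\frac{\tau_i^2+\tau_i'^2}{x_i}\Big).$$

Add these three inequalities, and use (3.4), (3.1) and $\sum_i\varphi(\lambda x_i)\le r\varphi(s)$. This gives

$$g_\ell[PH]+g_\ell[HP]-M+ra^2\le2r(1+\ell)+ra^2.$$

By (2.3), $(1-2\delta)M\le2r$, which implies (3.3).

*Step 4: case (c).* Put $s=s_1$, $w=w_1$, $\nu=\sigma_1(X)\le s$ and $\beta=\varphi(s)-\varphi(\nu)$. Let $S=\sum_{i>1}\sigma_i(X)$. Since $\sigma_i(X)\le\nu$, we have $S\le(1+\nu)\beta$. Subadditivity of $\varphi$ gives $S\le\beta/(1-\beta)$. Together these say

$$S\le\gamma(s-\nu),\qquad \gamma=\min\Big\{w,\frac1{1+(2+s)\nu}\Big\}.$$

As $\bar a_1+1/\bar a_1\le a_1+1/a_1$, the right side of (3.5) is at most

$$\frac{2\nu}s-\Big(\frac{s-\nu}\lambda\Big)^2+4\gamma\frac{s-\nu}\lambda\le\frac{2\nu}s+4\gamma^2.$$

For $\nu\le s/(2+s)$, this is at most $1+4w^2\le2+4w^4$. On the remaining interval it is convex in $\nu$, and it equals $2+4w^4$ at $\nu=s$. This proves (3.3). ∎

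**Remark 1.** A Gaussian width bound cannot prove case (a). The sublevel set of $\hat\Phi$ at $X_0$ contains every matrix of rank at most $r\varphi(s)$. For $s=3$ and large $r$, the corresponding directions already have squared width about $1.5d_r$, while the threshold is $129d_r/128$.

### 3.2. Proportional Rank Case

**Theorem 3.2.** (Exact threshold for small parameters). *For every $\rho<1$ there is $c(\rho)>0$ such that (1.1) has exact threshold $\Delta$ whenever $r\le\rho n$ and $s_1\le c(\rho)$.*

PROOF. We make no attempt to optimize the constant. Put $\gamma=(1-\rho)/32$, $\lambda_0=\gamma^3/1000$ and $c(\rho)=\gamma^2\lambda_0/36$. In this proof the entries of $G$ have variance $1/n$, and $G_*=\Pi_{\mathcal C}G$.

Let $\mathcal D$ consist of all $H$ with $\|H\|_F^2=r$ such that $X=X_0+\lambda H$ satisfies $\hat\Phi(X)\le\hat\Phi(X_0)$ for some $\lambda>0$. We prove that w.h.p.

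$$\langle G,H\rangle\le\sqrt r\,\|G_*\|_F\qquad\text{for all }H\in\mathcal D.\tag{3.6}$$

By concentration, $\mathcal D/\sqrt r$ then has Gaussian width at most $\sqrt\Delta+O(1)$. The theorem follows from (G1), applied to the closure, and Proposition 2.1.

Moreau's decomposition gives $G=G_*+\tau Y$ with $Y=\operatorname{diag}(w_i^2)\oplus C$. Here $\tau\ge0$, $\|C\|\le1$, and $C$ depends only on the diagonal blocks of $G$. Put

$$O=I_r\oplus C,\qquad K=\begin{pmatrix}0&-G_{21}^T\\G_{21}&0\end{pmatrix}.$$

Since $G_{12}$ is independent of $(G_{21},C)$, w.h.p.

$$\|G\|\le3,\qquad \langle KO,G_*\rangle=\|G_{21}\|_F^2-\langle G_{21}^TC,G_{12}\rangle\ge16\gamma r.$$

On this event $\|K\|\le3$ and $\|K\|_F\le5\sqrt r$, so $\|G_*\|_F\ge3\gamma\sqrt r$. Comparison with the polar element $3\operatorname{diag}(w_i^2)\oplus G_{22}$ gives $\|G_*\|_F\le8\sqrt r$. The $(1,1)$ block and $w_i^2\ge1/4$ then give $\tau\le44$.

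Convexity of $\hat\Psi+\|\cdot\|_F^2$ shows, for $H\in\mathcal D$, that

$$\lambda\langle Y,H\rangle\le\lambda^2r-B,\qquad B=\|X\|_*-\langle O,X\rangle\ge0.\tag{3.7}$$

Let $H_*=\sqrt r\,G_*/\|G_*\|_F$. There are three cases.

*Case 1: $\lambda\ge\lambda_0$.* Put $\eta=s_1/\lambda_0\le\gamma^2/36$. The singular values $x_i$ of $X/\lambda$ satisfy $\sum\min\{x_i,1\}\le2\eta r$ and $\sum x_i^2\le4r$. Hence $\|H\|_*\le(3\eta+\sqrt{8\eta})r\le\gamma r$, so $\langle G,H\rangle\le3\gamma r$. This gives (3.6).

*Case 2: $\lambda<\lambda_0$ and $\|H-H_*\|_F\ge\gamma\sqrt r/5$.* Then $\langle G_*,H\rangle\le\sqrt r\|G_*\|_F-3\gamma^3r/50$. By (3.7), $\tau\langle Y,H\rangle\le44\lambda_0r$. Adding gives (3.6).

*Case 3: $\lambda<\lambda_0$ and $\|H-H_*\|_F<\gamma\sqrt r/5$.* Now $\langle KO,H\rangle\ge\gamma r$, while $\langle KO,X_0\rangle=0$. For $\theta\ge0$, the matrix $e^{\theta K}O$ is a contraction, so

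$$B\ge\langle(e^{\theta K}-I)O,X\rangle\ge\theta\lambda\gamma r-8\theta^2(s_1+\lambda)r.$$

The best $\theta$ gives $B\ge\gamma^2\lambda^2r/(32(s_1+\lambda))\ge\lambda^2r$. By (3.7), $\langle Y,H\rangle\le0$, and (3.6) follows. ∎

## 4. An Example of Failure at Larger Parameters

**Theorem 4.1.** (Recovery is not monotone in $\alpha$). *Let $1000\le r=o(n)$ and $m/d_r\to1.01$.*

*(i) If $s_1=\dots=s_r\in[2.8,3]$, then w.h.p. $X_0$ is the unique global minimizer of (1.1).*

*(ii) If $s_1,\dots,s_r\in[10^3,10^5]$, then w.h.p. $X_0$ is a strict local minimizer but not a global minimizer.*

For a matrix with equal nonzero singular values, both parts apply to the same data $(\mathcal A,\mathbf b)$. Only $\alpha$ changes. Part (ii) uses the second moment method followed by concentration, an idea due to Frieze [8]. See [9] for a related second moment calculation in sparse regression.

PROOF. Part (i) follows from Theorem 3.1(a), because $2/3.8^4<0.01$. Local minimality in (ii) follows from Proposition 2.1. It remains to construct a better feasible matrix.

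Put $k=\lfloor0.998r\rfloor\ge0.997r$, $\gamma=5\cdot10^5$ and $\eta=10^{-20}$. For $U,V\in\mathbb R^{N\times k}$ with orthonormal columns, let

$$\mathbf g_{U,V}=\frac{\mathcal A(0_r\oplus UV^T)}{\sqrt k},\qquad \mathbf c=\frac{\mathbf b}{\gamma\sqrt k}.$$

The process $\mathbf g_{U,V}$ is independent of $\mathbf c$. W.h.p. $\|\mathbf c\|^2\le0.041m$, and we condition on such a $\mathbf c$. Let $p_v$ be the density of $\mathcal N(0,vI_m)$. Let $Z$ be the average of $p_\eta(\mathbf c-\mathbf g_{U,V})$ over independent Haar distributed $U,V$. Then $\mathbb EZ=p_{1+\eta}(\mathbf c)$.

*Step 1: the second moment.* For two independent pairs, put $q=\langle UV^T,U'V'^T\rangle/k$ and $u=q/(1+\eta)$. The bivariate normal density gives

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\Big[(1-u^2)^{-m/2}\exp\Big(\frac{\|\mathbf c\|^2}{1+\eta}\frac u{1+u}\Big)\Big].$$

For $0\le v\le1/(1+\eta)$ we have

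$$-0.013\log(1-v)+0.082v\le\log(1+v).$$

Indeed, the left side is convex, the right side is concave, and they agree at $0$. At the other endpoint, the left side is below $0.681$ and the right side is above $0.693$. Apply this with $v=|u|$. Since $0.987m/2\le k(N-2k-1)$ for large $n$,

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\mathbb E(1-|q|)^{-k(N-2k-1)}.$$

Let $A=U^TU'$ and $B=V^TV'$. We have $|q|\le(\|A\|_F^2+\|B\|_F^2)/(2k)$, so the arithmetic-geometric mean inequality gives

$$(1-|q|)^{2k}\ge\det(I-A^TA)\det(I-B^TB).$$

The matrices $A,B$ are independent. Each has density $c_0\det(I-A^TA)^{(N-2k-1)/2}$ on the unit ball $\mathcal B$ of the operator norm [6, Ch. 7]. The moment ratio is therefore at most $(c_0\operatorname{vol}\mathcal B)^2$. Integrating the density over $\sqrt{k/N}\,\mathcal B$ shows that

$$c_0\operatorname{vol}\mathcal B\le(N/k)^{k^2/2}(1-k/N)^{-Nk/2}=e^{o(m)}.$$

*Step 2: an almost feasible matrix of rank $k$.* By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $e^{-o(m)}$. On that event, some $U,V$ satisfy

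$$\|\mathbf c-\mathbf g_{U,V}\|^2\le\eta\big[m\log(1+1/\eta)+\|\mathbf c\|^2+2\log2\big]\le47\eta m.$$

The minimum of $\|\mathbf c-\mathbf g_{U,V}\|$ is a $1$-Lipschitz function of the Gaussian entries. By concentration, it is at most $7\sqrt{\eta m}$ w.h.p. For a minimizing pair, $L=\gamma(0_r\oplus UV^T)$ satisfies $\|\mathbf b-\mathcal AL\|\le7\gamma\sqrt{\eta km}$.

*Step 3: correction.* The smallest singular value of $\mathcal A$ is $(1-o(1))n$ w.h.p. So the least norm solution of $\mathcal AE=\mathbf b-\mathcal AL$ satisfies

$$\|E\|_*\le\sqrt n\,\|E\|_F\le(1+o(1))\,7\gamma\sqrt{\eta km/n}\le0.0005r.$$

The matrix $L+E$ is feasible, and $\sigma_{k+i}(L+E)\le\sigma_i(E)$. Hence

$$\hat\Phi(L+E)\le k+\|E\|_*\le0.9985r<\frac{1000}{1001}r\le\hat\Phi(X_0).\qquad∎$$

**Remark 2.** The construction uses only $\varphi(t)\le\min\{t,1\}$ and $\varphi(s_i)\ge0.999$. The failure in (ii) therefore also holds for the MCP, SCAD and Capped-$\ell_1$ penalties compared in [5], normalized to initial slope one and height one.

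## 5. Conclusion

For Gaussian measurements, and in the parameter ranges of Theorems 3.1 and 3.2, the target becomes the global minimizer of (1.1) at the same threshold at which it becomes a local one. Theorem 4.1 shows that some restriction on the parameter is necessary, and that a closer approximation of the rank can require more measurements. The results concern minimizers, not the algorithm of [5], and they do not cover entry sampling. The best constant in place of $3$ in Theorem 3.1(a) is left open.

## Appendix

### (A) AN EXPONENTIAL MOMENT BOUND

For $B\in\mathbb R^{(r+k)\times(r+k)}$ and $U,V\in\mathbb R^{N\times k}$, put

$$B(U,V)=(I_r\oplus U)B(I_r\oplus V)^T.$$

Let $\mathcal O(B)$ be the set of these matrices with $U^TU=V^TV=I_k$. The function $\mathcal E$ is constant on $\mathcal O(B)$, and we call its value $\mathcal E(B)$.

**Lemma A.** *Let $r=o(n)$, $k=O(r)$ and $\|B\|_F^2=O(r)$. Put $J(X)=\langle G,X\rangle-\|X\|_F^2/2$. Uniformly in $B$,*

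$$\log\mathbb E\exp\max_{X\in\sqrt n\,\mathcal O(B)}J(X)\le n\mathcal E(B)+o(nr).$$

The expectation is the Wills functional of the orbit, and we bound it by a mixture, as in universal coding (see [15]). The correlated perturbation below plays the role of the Thouless–Anderson–Palmer correction [18].

PROOF. Fix $\varepsilon>0$. Constants may depend on $\varepsilon$.

*Step 1: the mixture.* Put $\Gamma_1=B_{21}B_{21}^T+B_{22}B_{22}^T$ and $\Gamma_2=B_{12}^TB_{12}+B_{22}^TB_{22}$. Define $Z_j\succ0$ by $Z_j+Z_j^2=(\Gamma_j+\varepsilon^2I)^{-1}$. By (2.2),

$$\Lambda:=\frac12\sum_{j=1}^2\big[\operatorname{tr}(Z_j\Gamma_j)+\log\det(I+Z_j^{-1})\big]\le\mathcal E(B)+2k\varepsilon.$$

Also $\operatorname{tr}(Z_j\Gamma_j)\le k$ and $Z_j\preceq(1+\varepsilon)^{-1/2}(\Gamma_j+\varepsilon^2I)^{-1/2}$. Since $\Gamma_1\succeq B_{22}B_{22}^T$ and $\Gamma_2\succeq B_{22}^TB_{22}$, operator monotonicity gives a singular value decomposition

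$$Z_1^{1/2}B_{22}Z_2^{1/2}=R_1\operatorname{diag}(\omega_i)R_2^T,\qquad 0\le\omega_i\le(1+\varepsilon)^{-1/2}.$$

Let $\pi$ be the law under which $U'$ and $V'$ have independent centered Gaussian rows, with covariances $(I+Z_1)/N$ and $(I+Z_2)/N$. Put $X'=\sqrt nB(U',V')$. As $\pi$ does not depend on $G$,

$$\mathbb E_G\int e^{J(X')}d\pi=1.\tag{A.1}$$

*Step 2: the good event.* Consider the Wasserstein-1 distance between the empirical singular value law of $G_{22}/\sqrt N$ and the quarter-circle law. It has mean $o(1)$ and is $N^{-1}$-Lipschitz in $G_{22}$. Call $G$ good if this distance exceeds its mean by at most $(r/n)^{1/4}$. The complement has probability at most $\exp(-N^2\sqrt{r/n}/2)$.

On the scaled orbit, $\|X\|_*=O(\sqrt n\,r)$ and $\|X\|_F^2=O(nr)$. Concentration gives $\mathbb Ee^{2\max J}\le e^{O(nr)}$. By the Cauchy–Schwarz inequality, the complement contributes $o(1)$ to $\mathbb Ee^{\max J}$.

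Fix a good $G$. Let $\bar G$ be $G_{22}/\sqrt N$ with its singular values clipped at $2$, and put

$$S=\begin{pmatrix}0&\bar G\\\bar G^T&0\end{pmatrix},\qquad \Sigma_i=\big((1+\omega_i^2)I-\omega_iS\big)^{-1}.$$

Then $\Sigma_i\succ0$, $\|\Sigma_i\|=O(1)$, and its two diagonal blocks have equal traces. Under the semicircle law on $[-2,2]$, the functions

$$\frac1{1+\omega^2-\omega x},\qquad \frac x{1+\omega^2-\omega x},\qquad \log(1+\omega^2-\omega x)$$

have means $1$, $\omega$ and $\omega^2/2$. This follows from the generating function of the Chebyshev polynomials of the second kind. Hence, uniformly in $i$,

$$\operatorname{tr}\Sigma_i=2N+o(n),\quad \operatorname{tr}(S\Sigma_i)=2N\omega_i+o(n),\quad \log\det\Sigma_i=-N\omega_i^2+o(n).\tag{A.2}$$

*Step 3: perturbing a maximizer.* Let $X=\sqrt nB(U,V)$ maximize $J$. Take independent pairs $(\xi_i,\zeta_i)\sim\mathcal N(0,\Sigma_i)$, $i\le k$. Let $\pi'$ be the law of

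$$U'=U+N^{-1/2}(\xi_1,\dots,\xi_k)R_1^TZ_1^{1/2},\qquad V'=V+N^{-1/2}(\zeta_1,\dots,\zeta_k)R_2^TZ_2^{1/2}.$$

Expectations in this step refer to $\pi'$. Put $\Omega=\sum_i\omega_i^2$. By (A.2), $\mathbb EU'^TU'=I+Z_1+o(1)$ in operator norm, and similarly for $V'$. The formula for the relative entropy of Gaussian laws gives

$$\mathrm{KL}(\pi'\|\pi)=\frac N2\sum_j\log\det(I+Z_j^{-1})+\frac n2\Omega+o(nr).\tag{A.3}$$

Pad $\xi_i,\zeta_i$ with $r$ leading zeros. Then $X'-X=E_1+E_2+E_3$, where

$$E_1=\sqrt{\frac nN}\sum_i\xi_ic_i^T,\qquad E_2=\sqrt{\frac nN}\sum_ic_i'\zeta_i^T,\qquad E_3=\frac{\sqrt n}N\sum_i\omega_i\xi_i\zeta_i^T.$$

The vectors $c_i,c_i'$ are fixed, with $\sum\|c_i\|^2=\operatorname{tr}(Z_1\Gamma_1)$ and $\sum\|c_i'\|^2=\operatorname{tr}(Z_2\Gamma_2)$.

The matrix $C_i=\mathbb E\xi_i\zeta_i^T$ has bounded norm. It is diagonal, with nonnegative entries, in the singular bases of $G_{22}$. Thus (A.2) gives $\langle G,\mathbb EE_3\rangle\ge n\Omega-o(nr)$. Also $|\langle X,\mathbb EE_3\rangle|\le\|X\|_*\|\mathbb EE_3\|=O(r^2)$. So

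$$\mathbb E\langle G-X,X'-X\rangle\ge n\Omega-o(nr).\tag{A.4}$$

Next, $\mathbb E\langle E_1,E_2\rangle=O(r)$, and odd moments vanish. In $\mathbb E\|E_3\|_F^2$, the diagonal terms involve $\mathbb E\|\xi_i\|^2\|\zeta_i\|^2=N^2(1+o(1))$. The other terms involve $\langle C_i,C_j\rangle=O(N)$ and contribute $O(r^2)$. Therefore

$$\mathbb E\|X'-X\|_F^2=n\sum_j\operatorname{tr}(Z_j\Gamma_j)+n\Omega+o(nr).\tag{A.5}$$

Since $J(X')-J(X)=\langle G-X,X'-X\rangle-\|X'-X\|_F^2/2$, the terms containing $\Omega$ in (A.3)–(A.5) cancel. Jensen's inequality gives

$$\log\int e^{J(X')}d\pi\ge\mathbb EJ(X')-\mathrm{KL}(\pi'\|\pi)\ge J(X)-n\Lambda-o(nr).$$

Exponentiate, average over good $G$, and use (A.1). Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### (B) PROOF OF THEOREM 2.1

The ratio $\mathcal E(tH)/t$ is nonincreasing in $t$, and $h(t)/t$ extends to a positive continuous function on $[0,t_0]$. By a finite grid, it suffices to treat one fixed $t>0$. Fix a small $\varepsilon>0$ and let $k=\lceil M/\varepsilon^2\rceil$.

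*Step 1: low rank matrices.* Following Stojnic [17], apply (G1) to the decreasing function $e^{-x}$. Take $K=t\sqrt n\,\mathcal O(B)$ with $\|B\|_F^2\le M$, so that $R=t\sqrt n\|B\|_F$. Then

$$\mathbb Ee^{-\min_K\|\mathcal AX\|}\le\mathbb Ee^{-R\|\mathbf g\|}\ \mathbb Ee^{\max_KJ}.$$

Laplace's method for the density of $\|\mathbf g\|$, with (2.2), gives $\log\mathbb Ee^{-R\|\mathbf g\|}=-mh(R/\sqrt m)+o(m)$. Now use Lemma A and Markov's inequality. With probability at least $1-e^{-\varepsilon nr/2}$, every $L\in\mathcal O(B)$ satisfies

$$\frac t{\sqrt n}\|\mathcal AL\|\ge Mh\Big(\frac{t\|L\|_F}{\sqrt M}\Big)-\mathcal E(tL)-\varepsilon r.\tag{B.1}$$

The ball $\|B\|_F^2\le M$ has an $\varepsilon^2\sqrt r$-net of size $e^{O_\varepsilon(r^2)}=e^{o(nr)}$. So w.h.p. (B.1) holds on the orbits of all net points.

*Step 2: remainders.* W.h.p., every matrix $E$ satisfies

$$(1-\varepsilon)\|\mathcal AE\|\le(2+\varepsilon)\sqrt n\,\|E\|_*+\sqrt{2m\log(6/\varepsilon)}\,\|E\|_F.\tag{B.2}$$

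Indeed, $\mathcal A^*\mathbf y$ is standard Gaussian for each unit vector $\mathbf y$. Its Frobenius distance to the operator norm ball of radius $(2+\varepsilon)\sqrt n$ has median zero. This distance exceeds $\sqrt{2m\log(6/\varepsilon)}$ with probability at most $(\varepsilon/6)^m$. A union bound over an $\varepsilon$-net of the unit sphere, of size at most $(3/\varepsilon)^m$, proves (B.2).

*Step 3: null matrices.* In this step, the constants in $O(\cdot)$ do not depend on $\varepsilon$. Let $H\in\mathrm{NULL}(\mathcal A)$ with $\|H\|_F^2=M$. We may assume $\mathcal E(tH)\le Mh(t)$.

Write $H=H_1+H_2$, where $H_1$ is the best approximation of rank at most $k$. Then $\|H_2\|\le\varepsilon$. Use $\sigma_i(PH)\ge\sigma_i(PH_1)$ for $i\le k$ and $\sigma_i(PH)\ge\sigma_{i+r}(H)$ for $i>k$, and likewise for $HP$. This gives

$$\mathcal E(tH)\ge\mathcal E(tH_1)+2t(1-t\varepsilon/4)(\|H_2\|_*-\varepsilon r).$$

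Consequently $\|H_2\|_*=O(r)$, $\|H_2\|_F^2=O(\varepsilon r)$, and

$$\mathcal E(tH)\ge\mathcal E(tH_1)+2t\|H_2\|_*-O(\varepsilon r).\tag{B.3}$$

The matrix $H_1$ lies in some $\mathcal O(B)$ with $\|B\|_F^2\le M$. Hence some $L$ satisfying (B.1) has $\|H_1-L\|_F\le\varepsilon^2\sqrt r$ and $\|H_1-L\|_*=O(\varepsilon r)$. By Mirsky's inequality, $\mathcal E$ is $2$-Lipschitz in the nuclear norm.

Since $\mathcal AL=-\mathcal A(H-L)$, inequalities (B.1)–(B.3) yield

$$\mathcal E(tH)\ge Mh(t)-O\big(r\sqrt{\varepsilon\log(1/\varepsilon)}\big).$$

Choosing $\varepsilon$ small completes the proof. ∎

### (C) PROOF OF LEMMA 3.1

Put $v=x/a$ and $y=1-v$, so that $\tau\le av$. Inequality (3.1) becomes

$$g_\ell(\tau)-\frac{\tau^2}v+\frac{a^2}2(1-y^2)\le\frac{1+\ell+a^2/2}{1+s}f_s(v).\tag{C.1}$$

*Case $a\ge1$.* Here $s=\ell+a^2/2$. Put $\xi=(1+\ell)/(1+\ell v)$ and $q=\ell v/(1+\ell v)$. The right side of (C.1) minus the left side equals

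$$\frac{a^2y^2}2\Big[1-\frac1{(1+sv)(1+\ell v)}\Big]-(\xi^2-1)(\tau-v)+(\tau-v)^2\Big[\frac1v+\frac{\ell\xi^2}{1+\ell\tau}\Big].$$

Let $z=(1+\xi)(\tau-v)$. Use $s\ge\ell$, the identity $\xi-1=qy/v$ and the Cauchy–Schwarz inequality. The expression is at least

$$\frac{a^2}2y^2q(2-q)-\frac{qyz}v+\frac{z^2}{v/q+\tau}.\tag{C.2}$$

This is nonnegative if $yz\le0$. If $y,z<0$, then $v>1$ and $\tau<v$. The last two terms then sum to at least $-y^2q(1+q)/(4v)\ge-y^2q/2$, which suffices.

Suppose $y,z>0$. Split $qyz/v=qy^2z/v+qyz$. Bound the first part using $\tau\le av$, and complete the square with the second. Then (C.2) is at least

$$qy^2\Big[\frac{a^2}2(2-q)-(a-1)(1+\xi)-\frac{v(1+aq)}4\Big].$$

After multiplication by $1+\ell v$, the bracket is a concave quadratic in $v\in[0,1]$. With $e=a-1$, its endpoint values are

$$1+e^2-e\ell,\qquad \tfrac14\big[3+4e^2-\ell e(5-2e)\big].$$

Since $s\le3$, we have $0<\ell\le5/2-e$. The first value is thus at least $1-5e/2+2e^2>0$. The second is at least $(2e-1)^2(6-e)/8\ge0$.

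*Case $a<1$.* Now $\ell=s-1/2$, and by continuity we may assume $\tau>0$. For fixed $v,\tau$, inequality (C.1) is affine in $a^2$, and $\tau/v\le a\le1$. The endpoint $a=1$ is covered by the first case. At the other endpoint $\tau=x$, and the claim reads

$$Y(a+sx)\le(1+s)\Big(s+\frac{1+a^2}2\Big),\qquad Y=\frac{g_\ell(x)}x-\frac x2.\tag{C.3}$$

If $x\le1$, then $Y\ge1+s$. The right side of (C.3) minus the left side is then nonincreasing in $a\in[0,1]$, and it is nonnegative at $a=1$ by the first case.

If $x=1+\eta>1$, put $p=\ell/(1+\ell)$ and $k=1/2+\ell/(1+p\eta)\le s$. Then $Y=1+s-\eta k$. Minimizing over all real $a$ shows that (C.3) follows from

$$(1+s)(s-k)\le\eta k\Big(s-\frac k{2(1+s)}\Big).$$

This holds because

$$(1+s)(s-k)=(1+s)p\eta(k-\tfrac12)\le s\eta(k-\tfrac12)\le\eta k(s-\tfrac12).\qquad∎$$

### (D) PROOF OF LEMMA 3.2

With $z=1/\lambda$, the first claim is $(4-x)(z+x)\le2\mu_0$. If $z\le3/2$, the left side is at most $(11/4)^2<8$. Otherwise it is at most $4z+25/16<4z+2$.

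Put $p=\varphi(s)=sw$.

*(i)* By the first claim, the left side of (3.2) is at most $2\mu_0p-a^2$. If $\mu_0=4$, this is at most $8/3<2+4(2/3)^4\le2+4w^4$. Otherwise it equals

$$2p+4aw-a^2\le2-2w+4w^2\le2+4w^4,$$

because $2w^3-2w+1>0$ on $[0,1]$.

*(ii)* Put $x=a(1-y)$ with $y\le1$, and $\kappa=\mu pw\ge1$. The left side of (3.2) is at most

$$2-2y-a^2y^2+\frac{2\kappa y}{1-py},\qquad\text{and}\qquad\frac y{1-py}\le y+sy^2.$$

If $\kappa=1$ or $y\le0$, this is at most $2-(a^2-2s)y^2\le2$.

Otherwise $0<y\le1$ and $\mu=1+2/\lambda$. Then $\kappa=1+2w^2b$, where $c=(1+s+s^2)/2$ and $b=a-c>0$. The right side of (3.2) minus the left side is at least

$$(2w^2-by)^2+y^2\big[c^2-2s+b(2c-4w^2s)\big].$$

We have $2c-4w^2s\ge s$ and

$$(2w^2-by)^2\ge sy(2w^2-by)-\frac{s^2y^2}4\ge y^2\Big(2w^2s-sb-\frac{s^2}4\Big).$$

The difference is therefore at least $y^2(c^2-s^2/4+2w^2s-2s)$. Finally,

$$c^2-\frac{s^2}4=\frac{1+s^2}{4w^2}\ge\frac s{2w^2},\qquad \frac s{2w^2}+2w^2s\ge2s.\qquad∎$$
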